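# Online Pricing with Overlapping Offers in Multi-User Multi-Item Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider who repeatedly sells $M$ items to $N$ users with fixed, unknown valuations can achieve revenue regret $O(NM\log\log(LT))$ in $T$ rounds by offering each item to one user at a time. Here the load $L$ is the largest number of sales possible in a round. Must the provider pay for all $NM$ valuations when only $L$ of them earn revenue? We show that in a recurring market it need not, once offers may overlap and users choose among them. We give a policy with regret $\widetilde O(L)$ at every horizon, even though menus are posted simultaneously, contested items are rationed adversarially, and disappointed users get no second choice. A second policy and a lower bound show that the minimax regret is $\Theta(L\log\log T)$ as $T\to\infty$. Exclusive offers cost $\Omega(NM)$ in recurring unit-demand markets. The main tool is a cutting-plane method in which any matching of violated constraints makes progress proportional to its size. It also finds a $(1-\epsilon)$-approximate bipartite matching in $\widetilde O(1/\epsilon)$ rounds of one demand query per user, improving the quadratic dependence on $1/\epsilon$ of known auction algorithms.

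## 1 Introduction

Many platforms sell the same perishable goods, such as appointment slots or machine time, to the same customers again and again. Erginbas et al. (2023) introduced a model for learning whom to sell to and at what price in such markets. Under fixed valuations, their algorithm runs a separate price search for each user-item pair, so its regret grows with $NM$. In an $n\times n$ unit-demand market, this guarantee is informative only after about $n$ rounds.

Their offers are *exclusive*: an item is shown to one user, and a user is shown no more items than she can buy. They remark that dropping exclusivity might raise revenue while valuations are being learned, and they leave the size of this gain open. We determine it, up to logarithmic factors, for markets whose supply and demand recur.

Overlapping offers have one clear advantage. If a user ignores a thousand alternatives and buys her usual item, the provider learns a thousand inequalities and loses nothing. However, when she does request an alternative, her usual item may go unsold and another user may be displaced.

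Regret close to $L$ therefore poses two challenges. The first is *frugality*: only $\widetilde O(L)$ such disruptions can be afforded over the entire horizon. The second is *speed*: the revenue gap in round $t$ must fall like $L/t$. Cutting-plane methods are frugal, but they are guaranteed progress from only one discovery at a time. Auctions use many bids at once, but their guaranteed gap falls like $L/\sqrt t$. We construct a method that meets both requirements.

### 1.1 Our contributions

- We achieve regret $\widetilde O(L)$ for arbitrary valuations and demands. The policy measures only $\widetilde O(L)$ of the $NM$ valuations, and the larger side of the market enters only through logarithms.
- We show that the minimax regret over long horizons is $\Theta(L\log\log T)$, with absolute constants.
- We show that large overlapping menus are necessary. Under unit demands, a policy making $Q$ offers per round has regret $\Omega(L\lfloor NM/(64Q)\rfloor)$ for large $T$.
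- We obtain a $(1-\epsilon)$-approximate bipartite matching from $\widetilde O(1/\epsilon)$ rounds of demand queries, or from $\widetilde O(1/\epsilon)$ maximal matching computations. Konrad et al. (2026) ask whether fewer than $\Theta(1/\epsilon^2)$ such computations suffice. Our bound answers this affirmatively whenever $1/\epsilon$ exceeds a fixed power of the logarithm of the graph size.

## 2 Related work

**Pricing under fixed valuations.** Kleinberg and Leighton (2003) established the $\Theta(\log\log T)$ rate for one item and one buyer. Erginbas et al. (2023) extended it to exclusive offers in multi-item markets. Feng et al. (2026) obtain $O(n\log\log T+n^2)$ regret for gains from trade among $n$ buyers and $n$ sellers of a homogeneous good. Zuo (2026) and Dai et al. (2026) show that menus of contracts improve regret for a single product. Our menus are price lists for distinct indivisible items, and the difficulty comes from competition for those items.

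**Auctions and demand queries.** Building on the auction of Demange et al. (1986), Dobzinski et al. (2014) find a $(1-\epsilon)$-approximate matching in $O(\epsilon^{-2}\log n)$ rounds of short messages. Assadi et al. (2021) use $O(\epsilon^{-2})$ maximal matchings, which is tight for their algorithm (Konrad et al., 2026). Nisan (2021) formulates the demand query model for matching, and Mehra et al. (2026) determine its round complexity for constant-factor approximation. Streaming algorithms with $\widetilde O(1/\epsilon)$ passes are known (Assadi et al., 2022; Assadi, 2024), but each pass uses far more than one choice per user. These works do not charge for sales lost during learning.

**Cutting planes for allocation.** Paes Leme and Wong (2017) compute Walrasian prices by cutting planes. The closest work to ours is Blikstad et al. (2022), who solve bipartite matching by finding $\widetilde O(n)$ violated dual constraints, one at a time. We follow their dual approach and show how to process a whole matching of constraints at once.

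**Sources of techniques.** Measuring progress by the minimum of a barrier follows Vaidya (1996). Sums of logarithms of exponentially weighted ball sizes appear as a potential in the expander decompositions of Haeupler et al. (2022). Here such a potential, taken over square roots of dual slacks, serves as the barrier. Our search routine is a form of filtering (Lattanzi et al., 2011), analyzed with the sampling argument of Karger et al. (1995). The long-horizon policy combines the Kleinberg–Leighton search with variable fixing (Tardos, 1985) and barycentric spanners (Awerbuch and Kleinberg, 2004).

## 3 Problem setting

**Notation:** We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $w(X)=\sum_{e\in X}w_e$. The symbol $\widetilde O$ hides powers of $\log(2NMT)$. Throughout, $T\ge16$.

There is a set $\mathcal N$ of $N$ users and a set $\mathcal I$ of $M$ items. In each round, the provider has one perishable copy of each item, and user $u$ wants at most $d_u\in\{1,\dots,M\}$ items. Her valuations $v_{ui}\in[0,1]$ are additive, fixed and unknown. The load is $L=(\sum_u d_u)\wedge M$.

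Let $\mathcal V=\mathcal N\cup\mathcal I$ and $n=N+M$. Give the vertices capacities $c_u=d_u$ and $c_i=1$. An *allocation* is a set $X\subseteq\mathcal N\times\mathcal I$ with $\deg_X(x)\le c_x$ for all $x\in\mathcal V$. It *saturates* $x$ if equality holds. Every allocation has at most $L$ pairs. Let $\mathrm{OPT}=\max_X v(X)$.

A round has three steps.

1. The provider simultaneously shows each user a menu of items with nonnegative, personalized prices.
2. Among the items on her menu with nonnegative surplus (valuation minus price), user $u$ requests the $d_u$ with largest surplus, or all of them if there are fewer. Ties follow a fixed order. The provider observes the requests.
3. Each requested item is sold to one of its requesters at that user's price. Its other requesters receive no replacement.

Our upper bounds hold even if an adversary picks the buyer in step 3. Our lower bounds hold even if the provider picks. Disjoint menus of size at most $d_u$ give exactly the exclusive offers of Erginbas et al. (2023). An informed provider earns $\mathrm{OPT}$ per round in both models, and no round earns more.

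**Definition 1.** *The revenue regret $\mathcal R(T,\pi)$ of a policy $\pi$ is $T\cdot\mathrm{OPT}$ minus its total revenue in $T$ rounds.*

### 3.1 Summary of results

Table 1: Revenue regret in a recurring market. The first lower bound is for unit demands and $T\ge N\vee M\ge64$.

| Offers | Upper bound | Lower bound |
|---|---|---|
| Exclusive | $O(NM\log\log(LT))$ (Erginbas et al., 2023) | $\Omega(NM)$ (Theorem 2) |
| Overlapping, every $T$ | $\widetilde O(L)$ (Theorem 1) | $\Omega(L\log\log T)$ (Theorem 4) |
| Overlapping, $T\to\infty$ | $O(L\log\log T)$ (Theorem 3) | $\Omega(L\log\log T)$ (Theorem 4) |

**Remark.** Suppose supply and demand follow an arbitrary fixed sequence that takes $S$ distinct values, and $L$ is the maximum load. Running one copy of our policy for each value gives regret $\widetilde O(SL)$. Some recurrence is necessary. In the time-varying lower bound of Erginbas et al. (2023), each round has one active user who can take every available item, so overlapping offers cannot help.

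## 4 Methodology

Both policies sell a *default* allocation at prices known to be acceptable. They list other items beside it at prices that attract a request only when there is something useful to learn.

### 4.1 Revenue maximization over arbitrary horizons

The provider keeps a set $H$ of measured pairs, with estimates $\ell_e\in[0,1]$ satisfying $v_e-\eta\le\ell_e\le v_e$. Let $\mathrm{OPT}_H$ be the largest value of $\ell(X)$ over allocations $X\subseteq H$. Linear programming duality and integrality of the bipartite matching polytope give

$$\mathrm{OPT}_H=\min_{z\in\mathcal P_H}c\cdot z,\qquad \mathcal P_H=\{z\in[0,1]^{\mathcal V}: z_u+z_i\ge\ell_{ui}\ \text{ for all }(u,i)\in H\}.\tag{1}$$

Offering $i$ to $u$ at slightly more than $z_u+z_i$ tests whether $z$ violates an unknown constraint. The question is which $z$ to test. Many constraints violated at the center of gravity may remove nearly the same part of the feasible region, while each of them disrupts a sale. We need a potential that credits all of them.

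Fix the parameters

$$W=12(NM)^2,\quad \Lambda=\ln(20(n+W)),\quad K=\lfloor\log_2T\rfloor+9,\quad A=K\Lambda,\quad \gamma=10^{-8}\Lambda^{-3}.$$

Let $\delta\in[1/T,1]$ be a power of two. The *scales* are $r\in\{\delta,2\delta,4\delta,\dots,256\}$, and there are at most $K$ of them.

Form an undirected graph on $\mathcal V$ and an extra root $o$. Its edges are the pairs of $H$ and the edges $xo$ for all $x\in\mathcal V$. For $z\in\mathcal P_H$, define the shifted slacks

$$s_{ui}(z)=\delta+z_u+z_i-\ell_{ui},\qquad s_{xo}(z)=\delta+z_x .$$

At scale $r$, edge $f$ has length $\sqrt{s_f(z)/r}$. Write $\operatorname{dist}^H_r(x,y;z)$ for the resulting shortest-path distance. Give the root mass $\omega_o=W$ and every other vertex mass $\omega_y=1$. For $x\in\mathcal V$, set

$$Z^H_{x,r}(z)=\sum_{y\in\mathcal V\cup\{o\}}\omega_y\,e^{-\operatorname{dist}^H_r(x,y;z)},\qquad Z_r^{\max}=n+We^{-\sqrt{\delta/r}}.$$

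The barrier and its minimum are

$$F_H(z)=\sum_{x\in\mathcal V}c_x\Big(\frac{4z_x}{\delta}+\sum_r\ln\frac{Z^H_{x,r}(z)}{Z_r^{\max}}\Big),\qquad \Psi(H)=\min_{z\in\mathcal P_H}F_H(z).\tag{2}$$

The quantity $Z^H_{x,r}$ is a smoothed count of the vertices tied to $x$ by nearly tight constraints. Suppose a new constraint forces $z_u+z_i$ to rise. If this distorts the neighborhood of $u$ or of $i$, the curvature of the square root raises the barrier. Otherwise the two neighborhoods move almost rigidly relative to each other, so they are nearly disjoint, and the new edge almost doubles the smaller one. In both cases the gain appears in a term belonging to $u$ or $i$. The gains therefore add over an allocation (Lemma 6).

Algorithm 1 finds such an allocation by listing random sets of pairs at doubling rates. A pair is *open for $Y$* if $Y$ saturates neither of its endpoints. The remaining parameters are

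$$\eta=\frac1{NMT^3},\quad \kappa=\lceil\log_2(NM)\rceil,\quad m=\lceil6\ln(3N(\kappa+1)T^2)\rceil,\quad b=\lceil\log_2(1/\eta)\rceil.$$

**Algorithm 1** Overlapping offers with barrier prices

Start with $H=\emptyset$. For each *epoch* $\delta=1,\frac12,\frac14,\dots$, repeat the following *iteration* $J_\delta=\lceil35/(\gamma\delta)\rceil$ times. Stop after $T$ rounds.

1. **Price.** Choose an allocation $X\subseteq H$ attaining $\mathrm{OPT}_H$ and a minimizer $z$ of $F_H$. Draw $\xi$ uniformly from $[\delta,2\delta]$. Set $\theta_{ui}=z_u+z_i+\xi$ and $Y=\emptyset$.
2. **Search.** For each *stage* $k=0,\dots,\kappa$:
   - Form $C_k$ by sampling each pair outside $H$ that is open for $Y$, independently with probability $q_k=2^{k-\kappa}$. Set $D_k=\emptyset$.
   - For $m$ rounds, offer $X$ at prices $\ell$ and $C_k\setminus D_k$ at prices $\theta$. After each round, add the requested pairs of $C_k$ to $D_k$.
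   - Scan $D_k$ in lexicographic order, adding to $Y$ each pair that is still open.
3. **Measure.** Choose a largest $X'\subseteq X$ such that $X'\cup Y$ is an allocation. For $b$ rounds, offer $X'$ at prices $\ell$ and run bisection on $[0,1]$ for all pairs of $Y$. For $e\in Y$, let $\ell_e$ be the lower end of its final interval. Add $Y$ to $H$.

An epoch with $\delta<1/T$ is never reached, since the preceding epoch would last more than $T$ rounds. Appendix A gives a polynomial-time implementation.

**Theorem 1** (Upper bound for arbitrary horizons). *For all demands and valuations, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal R(T,\pi)=O\big(L\log^5(2NM)\log^3(2NMT)\big).$$

*Proof.* See Appendix B.2. □

**Theorem 2** (Lower bound for limited offers). *Suppose all demands equal one. For every randomized policy that offers at most $Q$ user-item pairs per round, there are valuations for which*

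$$\mathbb E\,\mathcal R(T,\pi)\ge\frac L4\Big(T\wedge\Big\lfloor\frac{NM}{64Q}\Big\rfloor\Big).$$

*Proof.* See Appendix B.3. □

Exclusive offers have $Q\le L$. When $N=M$, so do disjoint menus of any size and overlapping menus of size one. The improvement thus requires both choice and overlap.

### 4.2 Revenue maximization over long horizons

To obtain a doubly logarithmic dependence on $T$, we refine only $O(L)$ valuations and predict the other relevant ones from them. The prediction is checked by offers that cost nothing when ignored.

For a set of pairs $E$ and a set $U\subseteq\mathcal V$, let $\mathcal A(E,U)$ consist of the allocations contained in $E$ that saturate every vertex of $U$. Define

$$\mathcal W(E,U)=\{w\in\mathbb R^E: w_{ui}=z_u+z_i\text{ for some }z\in\mathbb R^{\mathcal V}\text{ vanishing outside }U\}.$$

Each such $w$ gives the same value $\sum_{x\in U}c_xz_x$ to all allocations in $\mathcal A(E,U)$. If this family is nonempty, then $\dim\mathcal W(E,U)\le|U|\le2L$.

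Take a matrix whose columns form a basis of $\mathcal W(E,U)$. Fix $B=B(E,U)\subseteq E$ to be a set of $\dim\mathcal W(E,U)$ rows with largest absolute determinant. Every vector on $B$ has a unique *extension* $w\in\mathcal W(E,U)$. By Cramer's rule, each row is a combination of the rows in $B$ with coefficients in $[-1,1]$. Hence

$$\|w\|_\infty\le2L\|w_B\|_\infty.\tag{3}$$

**Definition 2.** *A tuple $(E,U,X,w)$ is an $\epsilon$-certificate if $\mathcal A(E,U)$ contains $X$ and every optimal allocation, $w\in\mathcal W(E,U)$, and*

$$v_e\le w_e+\epsilon\ \ (e\in E),\qquad v_e\ge w_e-\epsilon\ \ (e\in X\cup B).$$

Given such a certificate, $\mathrm{OPT}\le w(X)+L\epsilon$. Selling $X$ at prices $(w_e-\epsilon)\vee0$ therefore loses at most $2L\epsilon$ per round.

**Algorithm 2** Overlapping offers with certificate refinement

A *phase* starts from an $\epsilon$-certificate and sets $\epsilon'=\epsilon^{3/2}$ and $\zeta=\epsilon'/(100L^2)$. The allocation $X$ is offered in every round, initially at prices $(w_e-\epsilon)\vee0$.

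1. **Refresh.** For each $e\in X$ in turn, raise its price in steps of $\zeta$ until it is rejected. Call the last accepted price $\ell_e$, and use it for the rest of the phase.
2. **Probe.** Probe each $e\in B\setminus X$ in turn, as follows. Offer it beside $X$, lowering its price from $w_e+\epsilon$ to the floor $(w_e-2L\epsilon-\zeta)\vee0$ in steps of $\zeta$, with a shorter last step if needed. At the first request, stop and call that price $\ell_e$. If there is no request, set $\ell_e=0$ when the floor is zero, and *discard* $e$ otherwise.
3. **Test.** Let $w'$ extend $\ell_B$. Check that $|\ell_e-w'_e|\le\epsilon'/2$ on $X$. For each $e\in E\setminus X$ in turn, check that $w'_e+\epsilon'/2\ge0$ and that $e$ is not requested when offered beside $X$ at this price. Stop at the first failed check. If none fails, end the phase with $(E,U,X,w')$.
4. **Rebuild.** Otherwise, probe all remaining pairs of $E$. Among the allocations in $\mathcal A(E,U)$ with no discarded pair, let $\mathcal K$ contain those whose $\ell$-value is within $2L\zeta$ of the best. Let $E'$ be their union and $U'$ the set of vertices that they all saturate. End the phase with $(E',U',X',w')$, where $X'\in\mathcal K$ and $w'$ now extends $\ell_{B(E',U')}$ in $\mathcal W(E',U')$.

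To initialize, take $\epsilon'=(2NM)^{-10}$ and the corresponding $\zeta$. Bisect each pair to accuracy $\zeta$, one at a time. Then apply step 4 to these lower estimates, with $E=\mathcal N\times\mathcal I$, $U=\emptyset$ and no probing. Run phases until $\epsilon\le1/T$, and afterwards sell $X$ at prices $(w_e-\epsilon)\vee0$.

**Theorem 3** (Upper bound for long horizons). *For all demands and valuations, Algorithm 2 satisfies*

$$\mathcal R(T,\pi)=O\big(L\log\log T+(NM)^2\log(2NM)\big).$$

*Proof.* See Appendix C.1. □

**Theorem 4** (Lower bound for arbitrary menus). *For all $N$, $M$ and demands, every randomized policy has expected regret $\Omega(L\log\log T)$ on some valuations.*

*Proof.* See Appendix C.2. □

### 4.3 Approximate matching in fewer rounds

With unit demands and valuations in $\{0,1\}$, the market is a bipartite graph. A menu then acts as a demand query, which returns a user's first neighbor in a given ordered list of items.

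**Theorem 5** (Upper bound for approximate matching). *Let $1/n\le\epsilon<1$. A $(1-\epsilon)$-approximate maximum matching in an $n$-vertex bipartite graph can be found*

*(a) deterministically, within the union of $O(\epsilon^{-1}\log^5n)$ arbitrary maximal matchings of adaptively chosen subgraphs;*

*(b) with probability at least $1-n^{-2}$, in $O(\epsilon^{-1}\log^7n)$ rounds of one demand query per user.*

*Proof.* See Appendix D. □

## 5 Conclusion

In a recurring market with overlapping offers, the cost of learning is governed by the number of sales per round and depends only logarithmically on the number of unknown valuations. The guarantees assume fixed valuations and myopic users. The constants and logarithmic factors in Theorem 1 are large, and we make no claim about practical performance. It remains open whether one policy achieves $O(L\log\log T)+L\operatorname{polylog}(NM)$, and whether the dependence on $n$ can be removed from Theorem 5(a).

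## A Algorithmic Details for Minimizing the Barrier

Edge lengths are concave in $z$, and so are distances, being minima of sums of edge lengths. Since log-sum-exp is convex and nondecreasing, $F_H$ is convex. Shortest-path computations give its value and a subgradient. All shifted slacks are at least $\delta$, so its Lipschitz constant is polynomial in $NM/\delta$. Moreover, $\mathcal P_H\supseteq[1/2,1]^{\mathcal V}$. The ellipsoid method therefore minimizes $F_H$ to additive error $\gamma/2$ in time polynomial in $N$, $M$ and $\log T$.

The proofs below use exact minimizers. With error $\gamma/2$, inequality (4) loses $\gamma/2$, so Lemma 6 holds with $\gamma/2$ in place of $\gamma$. The bound on $c\cdot z$ in Lemma 7 increases by less than $\delta$, which (8) absorbs. Doubling $J_\delta$ then preserves the guarantees up to constants.

## B Proofs for Revenue Maximization over Arbitrary Horizons

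### B.1 Preliminary Lemmas

**Lemma 6.** *Let $z$ minimize $F_H$. Let $Y$ be an allocation disjoint from $H$, with $z_u+z_i+\delta\le\ell_{ui}\le1$ for all $(u,i)\in Y$. Then*

$$\Psi(H\cup Y)\ge\Psi(H)+\gamma|Y|.$$

*Proof.* Put $H'=H\cup Y$. Let $z'$ minimize $F_{H'}$, and let $\bar z=(z+z')/2\in\mathcal P_H$. Define

$$\Gamma_{x,r}=\ln Z^H_{x,r}(z)+\ln Z^{H'}_{x,r}(z')-2\ln Z^H_{x,r}(\bar z).$$

The linear and constant terms of (2) cancel in this combination. Since $F_H(\bar z)\ge\Psi(H)$,

$$\sum_xc_x\sum_r\Gamma_{x,r}=F_H(z)+F_{H'}(z')-2F_H(\bar z)\le\Psi(H')-\Psi(H).\tag{4}$$

We show that every $\Gamma_{x,r}$ is nonnegative, and that each pair of $Y$ has an endpoint $x$ and a scale $r$ with $\Gamma_{x,r}\ge\gamma$. At most $c_x$ pairs of $Y$ contain $x$, so the lemma then follows from (4).

*Step 1: every term is nonnegative.* Fix $r$. For an edge $f$ of the graph built from $H$, let $a_f,a'_f,\bar a_f$ be its lengths at $z,z',\bar z$. Slacks are affine, so $\bar a_f^2=(a_f^2+a_f'^2)/2$. In particular, $\bar a_f$ lies between $a_f$ and $a'_f$, and $a_f+a'_f\le2\bar a_f$. Thus

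$$g_f:=\bar a_f-\frac{a_f+a'_f}2=\frac{(a_f-a'_f)^2}{4\bar a_f+2(a_f+a'_f)}\ge\frac{(a_f-a'_f)^2}{8\bar a_f}.\tag{5}$$

For each $x$ and $y$, fix a shortest path $P_{xy}$ in this graph under the lengths $\bar a$. Write $\bar Z_x=Z^H_{x,r}(\bar z)\ge1$, and define the probability distribution

$$\mu_x(y)=\omega_ye^{-\bar a(P_{xy})}/\bar Z_x.$$

The same paths bound the distances at $z$ and $z'$ from above. By Cauchy–Schwarz,

$$Z^H_{x,r}(z)\,Z^{H'}_{x,r}(z')\ge\Big(\sum_y\omega_ye^{-(a(P_{xy})+a'(P_{xy}))/2}\Big)^2=\bar Z_x^2\,\big(\mathbb E_{y\sim\mu_x}e^{g(P_{xy})}\big)^2.$$

Jensen's inequality gives

$$\Gamma_{x,r}\ge2\,\mathbb E_{y\sim\mu_x}\,g(P_{xy})\ge0.\tag{6}$$

*Step 2: a small term forces nearly rigid motion.* Let $\sigma=1/(1000\Lambda)$ and

$$\mathcal S_x=\{y:\ \bar a(P_{xy})\le\Lambda\ \text{ and }\ g(P_{xy})\le\sigma^2/(8\Lambda)\}.$$

The first condition fails on a set of $\mu_x$-mass at most $(n+W)e^{-\Lambda}=1/20$. If $\Gamma_{x,r}<\gamma$, then (6) and Markov's inequality show that the second fails on mass at most $4\Lambda\gamma/\sigma^2=1/25$. Hence $\Gamma_{x,r}<\gamma$ implies $\mu_x(\mathcal S_x)\ge0.9$.

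For $y\in\mathcal S_x$, inequality (5) and Cauchy–Schwarz give

$$\sum_{f\in P_{xy}}|a_f-a'_f|\le\sqrt{8\,g(P_{xy})\,\bar a(P_{xy})}\le\sigma.$$

In particular, $a(P_{xy})$ and $a'(P_{xy})$ are both at most $\bar a(P_{xy})+\sigma$.

Define signed displacements by $\phi_u=z'_u-z_u$ for users, $\phi_i=z_i-z'_i$ for items, and $\phi_o=0$. Across any edge $f$, the absolute change in $\phi$ equals $|s_f(z')-s_f(z)|$. Consequently, for $y\in\mathcal S_x$,

$$|\phi_x-\phi_y|\le r\sum_{f\in P_{xy}}|a_f-a'_f|(a_f+a'_f)\le2r\Lambda\sigma=\frac r{500}.\tag{7}$$

*Step 3: the two endpoint terms cannot both be small.* Fix $(u,i)\in Y$ and put

$$\rho=\phi_u-\phi_i=(z'_u+z'_i)-(z_u+z_i).$$

Since $z'_u+z'_i\ge\ell_{ui}\ge z_u+z_i+\delta$, we have $\delta\le\rho\le2$ and $s_{ui}(z')\le\rho$. Choose the scale $r\in[100\rho,200\rho)$. At this scale, the new edge has length at most $0.1$ at $z'$.

Suppose that $\Gamma_{u,r}<\gamma$ and $\Gamma_{i,r}<\gamma$. The sets $\mathcal S_u$ and $\mathcal S_i$ are disjoint by (7), because $2r/500<\rho$. Label the two endpoints $x,x'$ so that $\bar Z_x\le\bar Z_{x'}$. The paths from $x$ to $\mathcal S_x$ give

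$$Z^H_{x,r}(z)\ge0.9e^{-\sigma}\bar Z_x.$$

In the graph built from $H'$, vertex $x$ also reaches $\mathcal S_{x'}$ through the new edge. By disjointness,

$$Z^{H'}_{x,r}(z')\ge0.9e^{-\sigma}\big(\bar Z_x+e^{-0.1}\bar Z_{x'}\big).$$

Therefore $e^{\Gamma_{x,r}}\ge0.81e^{-2\sigma}(1+e^{-0.1})>1.5$. This contradicts $\Gamma_{x,r}<\gamma$. □

**Lemma 7.** *We have*

$$\frac4\delta\mathrm{OPT}_H-3LA\le\Psi(H)\le\frac4\delta\mathrm{OPT}_H,$$

*and every minimizer $z$ of $F_H$ satisfies $c\cdot z\le\mathrm{OPT}_H+\frac32LA\delta$.*

*Proof.* For $z\in\mathcal P_H$, write $h_x=\sum_r\ln(Z^H_{x,r}(z)/Z_r^{\max})$. Every edge has length at least $\sqrt{\delta/r}$, so

$$1\le Z^H_{x,r}(z)\le Z_r^{\max}\le n+W.$$

Thus $-A\le h_x\le0$. Together with (1), this proves the upper bound on $\Psi(H)$.

The edge $xo$ gives $Z^H_{x,r}(z)\ge We^{-\sqrt{(\delta+z_x)/r}}$. Since $r\ge\delta$, we also have $Z_r^{\max}\le We^{-\sqrt{\delta/r}}(1+3n/W)$. Concavity of the square root and a geometric sum yield

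$$h_x\ge-\sum_r\frac{z_x}{2\sqrt{\delta r}}-\frac{3nK}W\ge-\frac{2z_x}\delta-\frac{3nK}W.$$

Let $X$ attain $\mathrm{OPT}_H$. In (2), use $h_x\ge-A$ for $\deg_X(x)$ of the $c_x$ copies of $x$, and the last inequality for the other copies. Both $n$ and $\sum_xc_x$ are at most $2NM$, so the terms $3nK/W$ total at most $K\le LA$. It follows that

$$F_H(z)\ge\frac2\delta\Big(\sum_x\deg_X(x)z_x+c\cdot z\Big)-3LA\ge\frac2\delta(\mathrm{OPT}_H+c\cdot z)-3LA.$$

Using $c\cdot z\ge\mathrm{OPT}_H$ gives the lower bound on $\Psi(H)$. Comparing with the upper bound at a minimizer gives the last claim. □

Write $\Delta=\mathrm{OPT}-\mathrm{OPT}_H$. This gap is nonnegative and never increases. Call an iteration *valid* if both of the following hold.

- $Y$ is a maximal allocation within some set $G$ that is disjoint from $H$ and contains every pair with $v_{ui}>z_u+z_i+3\delta$.
- Every pair of $Y$ has $\ell_{ui}\ge z_u+z_i+\delta$.

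**Lemma 8.** *Suppose all iterations are valid. Throughout epoch $\delta$ we have $\Delta\le8LA\delta$, and at its end $\Delta\le4LA\delta$. The sets $Y$ found in the epoch have total size at most $35LA/\gamma$.*

*Proof.* Let $X^*$ be an optimal allocation. By maximality, every pair of $G$ has an endpoint saturated by $Y$. The saturated vertices have total capacity at most $2|Y|$, so $|X^*\cap G|\le2|Y|$. Hence $\mathrm{OPT}\le c\cdot z+3L\delta+2|Y|$. By Lemma 7 and $A\ge9$, the gap at the start of the iteration satisfies

$$\Delta\le2LA\delta+2|Y|.\tag{8}$$

We now use induction over epochs. Initially $\Delta\le L$. If $\Delta\le8LA\delta$ at the start of an epoch, then Lemma 7 shows that $\Psi$ starts at or above $\frac4\delta\mathrm{OPT}-35LA$ and never exceeds $\frac4\delta\mathrm{OPT}$. Lemma 6 gives $\sum|Y|\le35LA/\gamma$. One of the $J_\delta$ iterations therefore has $|Y|\le LA\delta$. From then on, (8) gives $\Delta\le4LA\delta$, which is the hypothesis for the next epoch. □

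For the search step, let $G=\{e:v_e>\theta_e+\eta\}$. Consider the *ideal run* of Algorithm 1, in which $D_k$ is always set equal to $C_k\cap G$.

Every iteration of this run is valid. Indeed, $G\cap H=\emptyset$, since $v_e\le\ell_e+\eta<\theta_e+\eta$ on $H$. Pairs outside $G$ have $v_{ui}\le z_u+z_i+3\delta$, since $\eta\le\delta$. The set $Y$ is maximal in $G$ because $q_\kappa=1$. Finally, $\ell_e\ge v_e-\eta>\theta_e$ on $Y$.

Call an ideal iteration *clean* if no pair has $v_e\in[\theta_e,\theta_e+\eta]$, and $\deg_{D_k}(u)\le md_u$ for all users $u$ and stages $k$.

**Lemma 9.** *Conditionally on the past, an ideal iteration satisfies $\mathbb E\sum_k|D_k|\le3\,\mathbb E|Y|$ and is clean with probability at least $1-2/T^2$.*

*Proof.* Condition also on $\xi$. Let $G_k$ consist of the pairs of $G$ that are open at the start of stage $k$. We may carry out the stage by scanning $G_k$ lexicographically and tossing each sampling coin when its pair is reached. Call a pair *eligible* if it is still open at that moment.

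An eligible pair joins $Y$ with probability $q_k$, and every pair of $G_{k+1}$ was eligible in stage $k$. If $y_k$ pairs join $Y$ in stage $k<\kappa$, then

$$\mathbb E|D_{k+1}|=2q_k\,\mathbb E|G_{k+1}|\le2\,\mathbb Ey_k.$$

Also $\mathbb E|D_0|\le|G|/(NM)\le\mathbb E|Y|$, because $Y$ is nonempty whenever $G$ is. Summing proves the first claim.

Fix $u$ and $k<\kappa$. When an eligible pair at $u$ is reached in stage $k$, toss its coins for both stages $k$ and $k+1$. Call it *marked* if either coin succeeds. Given the past, a marked pair joins $Y$ in stage $k$ with probability at least $q_k/(3q_k)=1/3$. Every pair of $D_{k+1}$ at $u$ is marked, and at most $d_u$ pairs at $u$ join $Y$. Hence

$$\mathbb P\big(\deg_{D_{k+1}}(u)>md_u\big)\le\mathbb P\big(\mathrm{Bin}(md_u,\tfrac13)\le d_u\big)\le\big(2(5/6)^m\big)^{d_u}\le3e^{-m/6}.$$

The middle step is Markov's inequality applied to $2^{-\mathrm{Bin}(md_u,1/3)}$. In stage zero, the degree is binomial with mean at most one, so it exceeds $m$ with probability at most $e2^{-m}\le3e^{-m/6}$. By a union bound, the degree condition fails with probability at most $1/T^2$.

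Finally, over the choice of $\xi$, the probability that some $v_e$ lies in $[\theta_e,\theta_e+\eta]$ is at most $NM\eta/\delta\le1/T^2$. □

### B.2 Proof of Theorem 1

Couple the actual and ideal runs by using the same randomness. In a clean iteration, pairs of $C_k\setminus G$ have negative surplus, pairs of $C_k\cap G$ have surplus above $\eta$, and default pairs have surplus in $[0,\eta]$. In each search round, user $u$ therefore requests $d_u$ of her remaining pairs in $C_k\cap G$, or all of them if there are fewer. After $m$ rounds, each such pair has been requested exactly once. The two runs thus agree until the first iteration that is not clean.

At most $T$ iterations start within the horizon. By Lemma 9, all are clean except with probability $2/T$. This exceptional event contributes at most $2L$ to the expected regret.

A request for a nondefault pair prevents at most two default sales: one to the requesting user and one of the requested item. In the measurement step, $|X\setminus X'|\le2|Y|$, since each pair of $Y$ can be accommodated by removing at most two default pairs. The offers in that step form an allocation, so they give exact accept/reject feedback for bisection.

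An iteration lasts $\tau=(\kappa+1)m+b$ rounds. If it is clean, its regret is consequently at most

$$\tau\Delta+2\sum_k|D_k|+2b|Y|.$$

Sum this nonnegative quantity over a full epoch of the ideal run. By Lemmas 8 and 9, the expectation of the sum is at most

$$8\tau J_\delta LA\delta+(6+2b)\frac{35LA}\gamma=O\Big(\frac{\tau LA}\gamma\Big).$$

At most $K$ epochs start within the horizon. The expected regret is thus $O(L\tau K^2\Lambda^4)$. Substituting $\Lambda=O(\log(2NM))$, $K=O(\log T)$ and $\tau=O(\log(2NM)\log(2NMT))$ completes the proof. □

### B.3 Proof of Theorem 2

Here $L=N\wedge M$. Put $L'=N\vee M$. Give each vertex of the smaller side an independent, uniformly random partner on the other side. Partner pairs have value one, and all other pairs have value zero. Then $\mathrm{OPT}$ is the number of distinct partners, so

$$\mathbb E\,\mathrm{OPT}\ge L-\binom L2\frac1{L'}\ge\frac L2.$$

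Reveal to the provider the value of every pair it offers. This can only help, since these values determine the requests. For a vertex $x$ of the smaller side, list its pairs in order of first offer, using a fixed order within each round. Given the other partners and the policy's randomness, this list follows a fixed sequence until the partner of $x$ appears. The partner is therefore among the first $L'/8$ entries with probability at most $1/8$.

By round $t\le NM/(64Q)$, at most $LL'/64$ offers have been made. Hence at most $L/8$ lists have more than $L'/8$ entries. The expected number of partner pairs offered so far is at most $L/4$, and this bounds the expected revenue in round $t$. Each such round has expected regret at least $L/4$, and later rounds have nonnegative regret. Some realization of the valuations attains at least the average. □

## C Proofs for Revenue Maximization over Long Horizons

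### C.1 Proof of Theorem 3

*The probes are accurate.* After step 1, every default pair has surplus below $\zeta$. If a single additional pair $e$ is offered at price $p$ and is not requested, then $v_e\le p+\zeta$. Probing starts at a price at least $v_e$. Thus every estimate produced in the phase satisfies

$$v_e-2\zeta\le\ell_e\le v_e.\tag{9}$$

A discarded pair has $v_e\le w_e-2L\epsilon$, so it is not in $B$. Any allocation in $\mathcal A(E,U)$ containing it has value at most

$$w(X)+(L-1)\epsilon-2L\epsilon<w(X)-L\epsilon\le v(X).$$

Hence no optimal allocation contains a discarded pair.

*A passed test gives an $\epsilon'$-certificate.* The checks and (9) give $v_e\le w'_e+\epsilon'/2+2\zeta\le w'_e+\epsilon'$ on $E$. On $X\cup B$, they give $v_e\ge\ell_e\ge w'_e-\epsilon'/2$.

*A rebuild gives an $\epsilon'$-certificate.* By (9), the family $\mathcal K$ contains every optimal allocation, and each $Y\in\mathcal K$ has $v(Y)\ge\mathrm{OPT}-4L\zeta$. By construction, $\mathcal K\subseteq\mathcal A(E',U')$.

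Let $z^*$ solve (1) with all pairs and their true valuations. For every allocation $Y$,

$$\mathrm{OPT}-v(Y)=\sum_{(u,i)\in Y}(z^*_u+z^*_i-v_{ui})+\sum_x(c_x-\deg_Y(x))z^*_x,$$

and all terms are nonnegative. Applying this to the members of $\mathcal K$ shows that $0\le z_u^*+z_i^*-v_{ui}\le4L\zeta$ on $E'$, and $0\le z_x^*\le4L\zeta$ outside $U'$.

Setting $z^*$ to zero outside $U'$ therefore gives a vector $w^\circ\in\mathcal W(E',U')$ within $8L\zeta$ of $v$ on $E'$. On $B(E',U')$, we have $|w'_e-w^\circ_e|\le10L\zeta$ by (9). Applying (3) to $w'-w^\circ$ yields

$$|w'_e-v_e|\le20L^2\zeta+8L\zeta\le0.28\,\epsilon'\qquad(e\in E').\tag{10}$$

The output is thus an $\epsilon'$-certificate. The same argument covers initialization.

*Rebuilds are rare.* Always $E'\subseteq E$ and $U'\supseteq U$. If both were equalities, the vectors $w'$ in steps 3 and 4 would coincide. Then (9) and (10) would give $|\ell_e-w'_e|\le0.3\epsilon'$ on $X$ and $w'_e+\epsilon'/2>v_e\ge0$ on $E$, so the test would have passed. Each failed test therefore shrinks $E$ or enlarges $U$. This happens at most $NM+2L\le3NM$ times.

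*The regret is small.* Each round of a phase loses at most $2L\epsilon$, plus one for a rejection in step 1 or two for a request of a nondefault pair. These extra losses total $O(L)$ in steps 1–3 and $O(NM)$ in a rebuild.

A phase lasts $O(NML\epsilon/\zeta)$ rounds. Since $\epsilon\le(2NM)^{-10}$, its remaining loss is

$$O(NML^2\epsilon^2/\zeta)=O(NML^4\sqrt\epsilon)=O(1).$$

There are $O(\log\log T)$ phases. Initialization costs $O(NML\log(2NM))$, and the rounds after the last phase cost at most $2L$ in total. Adding these contributions proves the theorem. □

### C.2 Proof of Theorem 4

We use the following result of Kleinberg and Leighton (2003). If a single buyer's fixed valuation is drawn uniformly from $[0,1]$, every randomized posted-price strategy has expected regret $\Omega(\log\log T)$ over $T$ rounds.

Fix an allocation $X$ of size $L$. Draw its valuations independently and uniformly from $[0,1]$, and set all other valuations to zero. Condition on the policy's randomness. There are finitely many possible feedback histories, so almost surely no posted price equals a valuation on $X$.

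User $u$ has at most $d_u$ positively valued items. A pair $e\in X$ is therefore requested exactly when its price $p_e^t$ is below $v_e$, where we set $p_e^t=1$ if it is not offered. These outcomes, the menus and the tie-breaking order determine all other requests. Moreover,

$$\mathcal R(T,\pi)\ge\sum_{e\in X}\sum_{t=1}^T\big(v_e-p_e^t\,\mathbb 1\{p_e^t\le v_e\}\big).$$

Conditionally on the other valuations, the prices for $e$ form a single-buyer strategy with accept/reject feedback. Each of the $L$ inner sums thus has expectation $\Omega(\log\log T)$. □

## D Proof of Theorem 5

Let $\nu$ be the maximum matching size. We may assume $\nu\ge1$. Algorithm 1 does not use $L$. Lemmas 7 and 8 use only that $L\ge1$ bounds the size of one optimal allocation and of every allocation contained in $H$. Here $H$ contains only edges of the graph, so both lemmas hold with $\nu$ in place of $L$.

Set the parameter $T=Cn^2$ for a sufficiently large absolute constant $C$. Stop after the first epoch with $4A\delta\le\epsilon$. The number of iterations is

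$$O\Big(\frac A{\gamma\epsilon}\Big)=O(\epsilon^{-1}\log^5n).$$

They take $O(\epsilon^{-1}\log^7n)$ rounds, which is at most $T$ by the choice of $C$ and $\epsilon\ge1/n$. If all iterations are valid, Lemma 8 shows that $H$ contains a matching of size at least $(1-\epsilon)\nu$.

For (a), replace the search and measurement steps by taking any maximal matching $Y$ among the edges with $z_u+z_i\le1-\delta$, and setting $\ell_e=1$ on $Y$. Every such iteration is valid.

For (b), run Algorithm 1. Its prices are positive as long as it agrees with the ideal run. A menu is then implemented by one demand query, listing the items of price at most one in increasing order of price. By the coupling in Appendix B.2, all iterations are valid with probability at least $1-2/T\ge1-n^{-2}$. □
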